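\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\cX}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\operatorname{Gap}^N}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Stopping With and Without Feedback:\\ Sharp Finite-Agent Gaps for Mean Field Optimal Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field optimal stopping (MFOS) is used to design stopping rules for large cooperative populations. Magnino, Zhu and Lauri\`ere proved that, in discrete time and finite space, a Lipschitz MFOS solution is within $\mathcal O(1/\sqrt N)$ of the best Lipschitz policy shared by $N$ agents. We compare it with all centralized strategies and determine the worst-case gap up to universal constants. With $d$ states, horizon $T$, transition probabilities that are $\lambda_n$-Lipschitz in the distribution at time $n$, and an $L$-Lipschitz policy, this gap is of order
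\[
\min\Big\{1,\ \sqrt{d/N}\,\prod_{n<T}(1+\lambda_n+L)+\sqrt{\log(T+1)/N}\Big\}.
\]
No convexity, smoothness or mixing is assumed. We then study the exact dynamic programming feedback. Even without interaction in the dynamics, its worst-case gap is of order $\min\{1,T\sqrt{d/N}\}$ when $d\ge\log T$. For such dynamics, the number of agents needed is therefore exponential, quadratic or logarithmic in the horizon, depending on how the mean-field solution is deployed.
\end{abstract}

\section{Introduction}

In multi-agent optimal stopping (MAOS), a planner chooses a stopping time for each of $N$ interacting agents in order to minimize their average cost. The mean-field limit replaces the population by its law. In discrete time and with $d$ individual states, Magnino, Zhu and Lauri\`ere \cite{MZL} solve the limiting problem with neural networks. Their approximation theorem \cite[Theorem 3.2]{MZL} justifies this approach. It bounds the loss of an optimal Lipschitz policy, relative to the best Lipschitz policy common to all agents, by a multiple of
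\begin{equation}\label{eq:old}
\frac{T}{\sqrt N}\Big(d\sum_{k<T}K^k+\sqrt d\,K^T\Big),
\end{equation}
where $K\ge1$ combines the Lipschitz constants of the dynamics and of the policy.

\textbf{This estimate leaves open how large the population really has to be.} Even for $K=1$, it is informative only if $N\gg T^4d^2$. It does not cover planners who treat agents differently or use thresholds. Nor does it cover the feedback given by dynamic programming, which can be discontinuous.

\paragraph{Contributions.} We prove two results, assuming that the transition probabilities and the cost are Lipschitz in the distribution.

\emph{Lipschitz policies:} we find the order of the worst-case gap to the centralized optimum, jointly in $N$, $T$, $d$, the interaction strength and the Lipschitz constant of the policy (Theorem~\ref{thm:main}). It is the sum of two terms: sampling noise amplified by the dynamics, and the gain from waiting for a favorable fluctuation. The second term is not amplified.

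\emph{Dynamic programming:} we show that applying the exact Bellman feedback to the empirical distribution can cause a loss linear in $T$ (Theorem~\ref{thm:dp}). Evaluating the same rule along the deterministic mean-field flow avoids this loss (Table~\ref{tab}).

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Use of the mean-field solution & Worst-case gap, capped at $1$\\
\midrule
$L$-Lipschitz feedback & $\big((1+L)^T\sqrt d+\sqrt{\log(T+1)}\big)/\sqrt N$\\
Bellman feedback, $d\ge\log T$ & $T\sqrt{d/N}$\\
Rule frozen along the mean-field flow & $\sqrt{(d+\log(T+1))/N}$\\
\bottomrule
\end{tabular}
\caption{Agents interacting only through the cost. Each entry is both an upper and a lower bound up to universal constants, for $d\ge8$ and $N$ above a universal constant.}
\label{tab}
\end{table}

\paragraph{Related works.}
In continuous time, convergence of MAOS to MFOS was proved by Talbi, Touzi and Zhang \cite{TTZ} and He \cite{He}. Cardaliaguet, Jackson and Souganidis \cite{CJS} treat controlled particles that can be removed. These convergence theorems are qualitative. For mean-field control, Cecchin \cite{Cec} obtains the rate $N^{-1/2}$ on finite state spaces. Munoz \cite{Mun} obtains optimal rates in $N$ for diffusions by shadowing the particle system with a mean-field flow.

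In discrete time, convergence of the optimal values goes back to Gast and Gaujal \cite{GG}. The estimates of Motte and Pham \cite{MP} and the recent ones of Lauri\`ere and Talbi \cite{LT} compare the two Bellman equations and pay one sampling error per step. In our setting that method gives at best $T\sqrt{d/N}$. Our results show that the factor $T$ can be necessary for the Bellman feedback, but is not for the values. For mean-field games, Yardim, Goldman and He \cite{YGH} showed that unstable dynamics force an error exponential in the horizon. Our Example~2 adapts that mechanism and attains the exact growth factor. The observation that re-solving a fluid model can lower performance appears in revenue management in the work of Cooper \cite{Coo}.

Our proofs use the coupling method for propagation of chaos \cite{Szn}, the martingale duality of optimal stopping \cite{Rog,HK}, chaining \cite{Dud}, and the idea of absorbing a variance term into a negative offset \cite{LRS}. The new steps are a reduction of the nonconvex problem to a family of single-agent problems with small entropy, and a chaining bound that holds for arbitrary stopping strategies.

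\section{Model}

Let $\cX$ have $d$ elements and let $T\ge1$. As in \cite{MZL}, we use the extended state space $\cS=\cX\times\{0,1\}$, where the label $1$ marks an agent who has not yet stopped. A vector in $\RR^\cS$ is written as a pair (active part, stopped part). Measures are row vectors with the $\ell^1$ norm $\|\cdot\|$, and functions are column vectors with the norm $\|\cdot\|_\infty$. For a matrix, $\|\cdot\|$ is the largest $\ell^1$ norm of a row. The letters $c,C$ denote positive universal constants.

A model consists of an initial law $\mu_0\in\cP(\cX)$, stochastic matrices $Q_n(\nu)$ on $\cX$ for $n<T$, and costs $\Phi_n(\nu)=\Phi_n(\cdot,\nu)$ for $n\le T$, where $\nu\in\cP(\cS)$.

\subsection{Finite-agent model}

\textbf{Dynamics.} The initial states $X_0^1,\dots,X_0^N$ are independent with law $\mu_0$. A \emph{strategy} is a family of stopping times $\tau^i\le T$ for a filtration $(\cF_n)$ that contains the history of all agents and any randomization. Put
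\[
\nu_n^N=\frac1N\sum_{i=1}^N\delta_{(X_n^i,\mathbf 1_{\tau^i\ge n})}.
\]
Given $\cF_n$, the agents with $\tau^i>n$ move independently according to $Q_n(\nu_n^N)$. The others stay where they are.

\textbf{Objective function.} The centralized value is the infimum over all strategies
\[
V^N=\inf\ \EE\Big[\frac1N\sum_{i=1}^N\Phi_{\tau^i}(X^i_{\tau^i},\nu^N_{\tau^i})\Big].
\]
A \emph{policy} is a family of maps $p_n:\cX\times\cP(\cS)\to[0,1]$ with $p_T=1$. Under $p$, the active agents stop independently at time $n$ with probabilities $p_n(X_n^i,\nu_n^N)$. We denote the resulting cost by $J^N(p)$ and set
\[
\Gap(p)=J^N(p)-V^N.
\]
This quantity dominates the gap studied in \cite{MZL}.

\subsection{Mean-field model}

For $\nu=(a,S)$ and $h\in[0,1]^\cX$, let $s(x)=a(x)h(x)$ be the mass that stops, and define
\[
\bar F_n(\nu,h)=\big((a-s)Q_n(\nu),\,S+s\big),\qquad \Psi_n(\nu,h)=s\,\Phi_n(\nu).
\]
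The flow and the cost of a policy are
\[
\nu_0^p=(\mu_0,0),\qquad \nu^p_{n+1}=\bar F_n\big(\nu_n^p,p_n(\cdot,\nu_n^p)\big),\qquad
J(p)=\sum_{n=0}^T\Psi_n\big(\nu_n^p,p_n(\cdot,\nu_n^p)\big).
\]
We write $V=\inf_pJ(p)$ and call $p$ \emph{optimal} if $J(p)=V$.

Let $\Pi_L$ be the set of policies that are $L$-Lipschitz in total variation, meaning that $|p_n(x,\nu)-p_n(x,\nu')|\le\frac L2\|\nu-\nu'\|$. Every policy has a \emph{frozen} version $p^\circ_n(x)=p_n(x,\nu_n^p)$. It belongs to $\Pi_0$ and satisfies $J(p^\circ)=J(p)$.

\section{Sharp approximate optimality for the finite-agent model}

This section answers the following question.

\textbf{Q:} \emph{``How much can $N$ agents lose by following a mean-field solution instead of the best centralized strategy?''}

\begin{assumption}\label{ass}
There are $\lambda_0,\dots,\lambda_{T-1}\ge0$ such that, for all $n,\nu,\nu'$,
\[
\|Q_n(\nu)-Q_n(\nu')\|\le\lambda_n\|\nu-\nu'\|,\qquad 0\le\Phi_n\le1,\qquad
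\|\Phi_n(\nu)-\Phi_n(\nu')\|_\infty\le\|\nu-\nu'\|.
\]
\end{assumption}

Any bounded Lipschitz cost takes this form after an affine rescaling. The hypothesis in \cite{MZL} is that the aggregated maps $\bar F$ and $\Psi$ are Lipschitz. Assumption~\ref{ass} is the usual sufficient condition for this, and is stronger because it is imposed state by state. It holds in Examples 1--5 of \cite{MZL}, with $\lambda_n=0$ in all but Example~3. By compactness, it ensures that $\Pi_0$ contains an optimal policy.

Define
\[
\Gamma_L=\prod_{n<T}(1+\lambda_n+L),\qquad
\eta_L=\frac{\Gamma_L\sqrt d+\sqrt{\log(T+1)}}{\sqrt N}.
\]

\begin{theorem}[Sharp approximation of the $N$-agent problem]\label{thm:main}\leavevmode
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass}, $|V^N-V|\le C\eta_0$. Moreover, for every $L\ge0$ and $p\in\Pi_L$,
\[
\Gap(p)\le J(p)-V+C\eta_L.
\]
\item[(ii)] For all $N\ge2$, $T\ge1$, $d\ge5$ and $L,\lambda_0,\dots,\lambda_{T-1}\ge0$, there are a model satisfying Assumption~\ref{ass} and an optimal policy $p^*\in\Pi_L$ such that $\Gap(p^*)\ge c\min\{1,\eta_L\}$.
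\end{enumerate}
\end{theorem}

Part (i) applies with $L=0$ to the frozen version of any policy, such as a trained network, whatever its regularity. If $\sum_n\lambda_n$ is bounded, a frozen optimal policy is thus $\eps$-optimal once $N$ is of order $(d+\log T)/\eps^2$. The bound \eqref{eq:old} requires at least order $T^4d^2/\eps^2$.

The main step is the lower bound $V^N\ge V-C\eta_0$, proved in Appendix~\ref{app:upper}. For each realization of the $N$-agent system, we look for a mean-field policy with nearly the same flow and no greater cost. By duality, failure to find one is witnessed by a single-agent stopping problem in which the realized stopping times beat the optimal value. Since each agent stops only once, these problems can be described approximately by their data at a few dates, each costing about $\log T$ bits to specify. A chaining argument then controls all of them together.

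\section{Dynamic programming feedback}

Let $V_n(\nu)$ be the optimal mean-field cost from time $n$ and distribution $\nu$. It satisfies the deterministic Bellman equation \cite[Theorem 4.1]{MZL}
\begin{equation}\label{eq:dpp}
V_T(\nu)=\Psi_T(\nu,1),\qquad
V_n(\nu)=\min_{h\in[0,1]^\cX}\big\{\Psi_n(\nu,h)+V_{n+1}(\bar F_n(\nu,h))\big\}.
\end{equation}
A \emph{Bellman feedback} is a policy $h^*$ such that $h_n^*(\cdot,\nu)$ attains the minimum for all $n<T$ and all $\nu$. It is optimal from every initial distribution, and it is what the dynamic programming algorithm of \cite{MZL} aims to learn. We do not assume that it is continuous.

\begin{theorem}[Gap of the Bellman feedback]\label{thm:dp}\leavevmode
\begin{enumerate}
\item[(i)] Under Assumption~\ref{ass}, every Bellman feedback satisfies
\[
\Gap(h^*)\le C\sqrt{d/N}\ \sum_{n=0}^T\prod_{k=n}^{T-1}(1+\lambda_k).
\]
\item[(ii)] There is a universal $N_0$ such that, for all $N\ge N_0$, $T\ge1$ and $d\ge8$, some time-homogeneous model satisfies Assumption~\ref{ass} with $\lambda_n=0$ and has
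\[
\Gap(h^*)\ge c\min\big\{1,\ T^{1-3/d}\sqrt{d/N}\big\}\quad\text{for every Bellman feedback }h^*.
\]
\end{enumerate}
\end{theorem}

Part (i) follows from the standard one-step comparison, as in \cite{MP,LT}. The new statement is (ii). When $\sum_n\lambda_n$ is bounded and $d\ge\log T$, the two bounds match. The proof is in Appendix~\ref{app:dp}.

\section{Examples}\label{sec:ex}

Three models give the lower bounds. In each, the cost depends only on the state and on the first marginal $\mu$ of $\nu$, as in \cite{MZL}. States with no specified transition are absorbing. Unreachable absorbing states of cost $1$ are added if needed to obtain $d$ states.

\textbf{Example 1: Waiting for a fluctuation.}
Let $\cX=\{+,-,o,e\}$ and $\mu_0=\frac14\delta_++\frac14\delta_-+\frac12\delta_o$. An agent at $+$ or $-$ draws a new uniform sign at each step, except at the last step, when it moves to $e$. The costs are
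\[
\Phi(\pm,\mu)=1,\qquad\Phi(e,\mu)=0,\qquad\Phi(o,\mu)=\tfrac12\big(1-\mu(+)+\mu(-)\big).
\]
A centralized planner stops the agents at $o$ when the sign $+$ is unusually frequent. This produces the term $\sqrt{\log(T+1)/N}$.

\textbf{Example 2: Amplification.}
The states are $\cI=\{1,\dots,k\}$, a copy $\cI'=\{1',\dots,k'\}$, and $\dagger$. The initial law is uniform on $\cI$. Let
\[
\psi(\nu)=\sum_{x\in\cI}\big(1/k-\nu(x,1)-\nu(x',1)\big)^+.
\]
An agent who continues from $x\in\cI$ at time $n$ moves to $\dagger$ with probability $\min\{1,\lambda_n\psi(\nu)\}$. Otherwise it stays at $x$ if $n<T-1$, and moves to $x'$ if $n=T-1$. Stopping costs a small $\beta>0$ on $\cI$, costs $\sum_x(1/k-\mu(x'))^+$ on $\cI'$, and costs $1$ at $\dagger$. We use the policy $p_n^*(x,\nu)=\min\{1,L\psi(\nu)\}$ for $n<T$. In the mean-field model $\psi$ stays at zero. With $N$ agents, its initial value is amplified by a factor of order $\Gamma_L$.

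\textbf{Example 3: Repeated postponement.}
The states are $o$, $\cI=\{1,\dots,k\}$ and $\dagger$. Everyone starts at $o$, from which an agent moves to a uniform point of $\cI$. From $\cI$, an agent moves to $\dagger$ with probability $\delta$, and otherwise to a new uniform point of $\cI$. Stopping costs a small $\beta>0$ at $o$ and costs $1$ at $\dagger$. On $\cI$ it costs
\[
\chi(\mu)=\frac12\sum_{x\in\cI}\big|\mu(x)-\mu(\cI)/k\big|.
\]
The mean-field model predicts that one more step will remove any imbalance on $\cI$. The Bellman feedback therefore waits whenever $\chi>\delta$. With $N$ agents, each step creates a new imbalance, and the price $\delta$ is paid repeatedly.

\section{Conclusion}

We determined the worst-case loss of Lipschitz MFOS solutions against centralized strategies, in all parameters at once. We also showed that the Bellman feedback can be much less accurate than its frozen version, although the two have the same mean-field cost. Freezing a learned rule takes one forward pass through the mean-field dynamics.

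\textbf{Limitations and Future Works:} We assume state-by-state Lipschitz bounds, exclude common noise, and do not optimize the universal constants. The lower bounds concern the worst case, so stable interacting models may do much better than $\Gamma_L$ suggests. The exact order for the Bellman feedback remains open when $d\ll\log T$ or $\sum_n\lambda_n$ is large.

\appendix

\section{Proof of Theorem~\ref{thm:main}(i)}\label{app:upper}

\subsection{Cost of a fixed policy}

By the Cauchy--Schwarz inequality, the empirical measure of $N$ independent $\cS$-valued variables is at expected $\ell^1$ distance at most $\zeta:=\sqrt{2d/N}$ from its mean.

\begin{lemma}[Fixed policy]\label{lem:fixed}
For $p\in\Pi_L$, we have $|J^N(p)-J(p)|\le4\Gamma_L\sqrt{d/N}$.
\end{lemma}

\begin{proof}
Couple each agent with a copy of the mean-field process started at the same point. Given the past, move the $N$ pairs independently, using a maximal coupling of the next extended states. The copies are then i.i.d. Denote their empirical measure by $\bar\nu_n^N$ and their stopping times by $\bar\tau^i$.

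Let $f_n$ be the fraction of pairs whose extended paths differ up to time $n$. Then $\|\nu_n^N-\bar\nu_n^N\|\le2f_n$. A pair that still agrees separates with conditional probability at most $\frac12(\lambda_n+L)\|\nu_n^N-\nu_n^p\|$. Therefore
\[
2\EE f_{n+1}+\zeta\le(1+\lambda_n+L)(2\EE f_n+\zeta),
\]
and $2\EE f_T\le(\Gamma_L-1)\zeta$. The extended path determines the stopping time and position, so
\[
|J^N(p)-J(p)|\le3\EE f_T+\frac1N\sum_i\EE\|\bar\nu^N_{\bar\tau^i}-\nu^p_{\bar\tau^i}\|.
\]
Replacing the $i$th copy by a fresh one changes $\bar\nu^N$ by at most $2/N$ and makes it independent of $\bar\tau^i$. Each term in the last sum is thus at most $\zeta+2/N\le\frac52\zeta$. The total is at most $\frac52\Gamma_L\zeta$.
\end{proof}

By this lemma, Theorem~\ref{thm:main}(i) follows once we prove
\begin{equation}\label{eq:goal}
V-V^N\le C\eta_0.
\end{equation}
Write $\Gamma=\Gamma_0$ and $\eta=\eta_0$. Since costs lie in $[0,1]$, we may assume that $\eta$ is below a small universal constant, and in particular that $\eta\le1/2$.

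\subsection{Noise under an arbitrary strategy}

Fix a strategy. Let $a_n^N$ be the active part of $\nu_n^N$, and put
\[
s_n^N=\frac1N\sum_i\mathbf 1_{\tau^i=n}\,\delta_{X_n^i},\qquad P_n=Q_n(\nu_n^N).
\]
Then $\sum_n\|s_n^N\|=1$, $s_T^N=a_T^N$, and the realized cost is $\mathcal C^N=\sum_ns_n^N\Phi_n(\nu_n^N)$. Fix any deterministic $\bar\nu\in\cP(\cS)$ and let $\bar Q_n=Q_n(\bar\nu)$, so that $\|P_n-\bar Q_n\|\le2\lambda_n$.

We use the weights
\[
\gamma_n=\prod_{k=n}^{T-1}(1+\lambda_k),\qquad w_n=\gamma_n-\gamma_{n+1}=\lambda_n\gamma_{n+1}\quad(n<T),\qquad w_T=0.
\]
Thus $\gamma_0=\Gamma$, $\gamma_T=1$ and $\sum_{k\ge n}w_k=\gamma_n-1$. For a sequence of measures $y$ and a sequence of functions $h$, set
\[
\tn y=\max_n\|y_n\|+\sum_nw_n\|y_n\|,\qquad \langle y,h\rangle=\sum_ny_nh_n,\qquad\|h\|_\infty=\max_n\|h_n\|_\infty.
\]
Define the noise by $\xi_0=a_0^N-\mu_0$ and $\xi_{n+1}=a_{n+1}^N-(a_n^N-s_n^N)P_n$. Define also the random seminorm
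\[
\cA(h)=\sum_{n<T}(a_n^N-s_n^N)\,|P_nh_{n+1}-h_n|=\frac1N\sum_i\sum_{n<\tau^i}|P_nh_{n+1}-h_n|(X_n^i).
\]
All random quantities below are functions of the paths and stopping times. These take finitely many values, so measurability is automatic.

\begin{lemma}[Exponential inequality]\label{lem:exp}
If $h$ is deterministic, $\|h\|_\infty\le\rho$ and $0<t\le1/2$, then
\[
\EE\exp\Big(\frac{Nt}\rho\big[\langle\xi,h\rangle-2t\cA(h)\big]\Big)\le e^{Nt^2}.
\]
\end{lemma}

\begin{proof}
By scaling, take $\rho=1$. Successive conditioning shows that
\[
W=\prod_{i=1}^N\bigg(\frac{1+th_0(X_0^i)}{1+t\mu_0h_0}\prod_{n<\tau^i}\frac{1+th_{n+1}(X_{n+1}^i)}{1+tP_nh_{n+1}(X_n^i)}\bigg)
\]
has mean one. On $[-1,1]$, the function $r(x)=tx-\log(1+tx)$ satisfies $0\le r\le t^2$ and $|r'|\le2t^2$. Shifting the time index in the numerators gives
\begin{align*}
Nt\langle\xi,h\rangle-\log W
&=\sum_i\Big[r\big(h_{\tau^i}(X^i_{\tau^i})\big)-r(\mu_0h_0)+\sum_{n<\tau^i}\Big(r\big(h_n(X_n^i)\big)-r\big(P_nh_{n+1}(X_n^i)\big)\Big)\Big]\\
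&\le Nt^2+2Nt^2\cA(h).\qedhere
\end{align*}
\end{proof}

Let $Z_0=\xi_0$ and $Z_{n+1}=Z_nP_n+\xi_{n+1}$ be the propagated noise.

\begin{lemma}[Propagated noise]\label{lem:Z}
$\EE\tn Z\le50\eta$.
\end{lemma}

\begin{proof}
We compare $P_n$ with the deterministic damped matrix $R_n=\bar Q_n/(1+\lambda_n)$. It satisfies $\|P_n-R_n\|\le3\lambda_n/(1+\lambda_n)$. Let $\bar Z_0=\xi_0$ and $\bar Z_{n+1}=\bar Z_nR_n+\xi_{n+1}$.

Fix $n$ and $f\in\{-1,1\}^\cX$. Then $\bar Z_nf=\langle\xi,h\rangle$, where $h_k=R_k\cdots R_{n-1}f$ for $k\le n$ and $h_k=0$ for $k>n$. Since $\|h_k\|_\infty\le\gamma_n/\gamma_k$ for $k\le n$,
\[
\cA(h)\le1+3\gamma_n\sum_{k<n}\frac{\lambda_k}{\gamma_k}=1+3\gamma_n\sum_{k<n}\Big(\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\Big)\le4.
\]
Lemma~\ref{lem:exp} gives $\EE e^{Nt\bar Z_nf}\le e^{9Nt^2}$. Sum over $f$, or over $(f,n)$, and apply Jensen's inequality. The choices $t=\sqrt{d/N}$ and $t=\eta$ give, respectively,
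\[
\EE\|\bar Z_n\|\le10\sqrt{d/N},\qquad\EE\max_n\|\bar Z_n\|\le10\eta.
\]
Next, $Z_{n+1}-\bar Z_{n+1}=(Z_n-\bar Z_n)P_n+\bar Z_n(P_n-R_n)$, so $\|Z_n-\bar Z_n\|\le3\sum_{k<n}\lambda_k\|\bar Z_k\|$. As $\lambda_k(1+\sum_{n>k}w_n)=w_k$, we obtain
\[
\tn Z\le\max_n\|\bar Z_n\|+4\sum_nw_n\|\bar Z_n\|.
\]
Take expectations and use $\sum_nw_n\le\Gamma$.
\end{proof}

\subsection{Reduction to single-agent stopping problems}

Let $m=(m_n)$ be a sequence in $\cP(\cS)$, and let $\varphi=(\varphi_n)$ be costs with $\|\varphi_n\|_\infty\le5\gamma_n$. Their Snell envelope $u=u[m,\varphi]$ is defined by
\[
u_T=\varphi_T,\qquad u_n=\min\{\varphi_n,\,Q_n(m_n)u_{n+1}\}.
\]
Backward induction gives $\|u_n\|_\infty\le5\gamma_n$ and
\begin{equation}\label{eq:snell}
\|u[m,\varphi]-u[m',\varphi']\|_\infty\le\|\varphi-\varphi'\|_\infty+5\sum_nw_n\|m_n-m_n'\|.
\end{equation}

We need a retraction of $\RR^\cS$ onto $\cP(\cS)$. Take
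\[
\operatorname{pr}(z)=\frac{z^+}{\max\{1,\|z^+\|\}}+(1-\|z^+\|)^+\bar\nu.
\]
It is $2$-Lipschitz. Indeed, $z\mapsto z^+$ is $1$-Lipschitz, and on the nonnegative cone the map is $2$-Lipschitz on each side of the hyperplane of mass one.

Let $\Theta$ be the deterministic set of all $\theta=(z_n,G_n,H_n,\sigma_n)_{n=0}^T$, with $z_n=(b_n,S_n)\in\RR^\cS$, $G_n,H_n\in\RR^\cX$ and $\sigma_n\ge0$, such that
\begin{equation}\label{eq:T1}
\sum_n\sigma_n\le2,\qquad\|z_n\|\le3,\qquad\|G_n\|_\infty,\|H_n\|_\infty\le2\gamma_n,
\end{equation}
and, for $n<T$,
\begin{align}
\|z_{n+1}-(b_n\bar Q_n,S_n)\|&\le2\sigma_n+4\lambda_n,\label{eq:T2}\\
\|G_n-\bar Q_nG_{n+1}\|_\infty,\ \|H_n-H_{n+1}\|_\infty&\le2(\sigma_{n+1}+w_{n+1})+4w_n.\label{eq:T3}
\end{align}
To $\theta$ we attach
\[
m_n=\operatorname{pr}(z_n),\qquad\varphi_n=\Phi_n(m_n)+H_n-G_n,\qquad u^\theta=u[m,\varphi].
\]
Let $\mathsf d(\theta,\theta')$ denote the right-hand side of \eqref{eq:snell}. Finally, define
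\[
\Delta(\theta)=5\sum_nw_n\|m_n-\nu_n^N\|,\qquad D(\theta)=\mu_0u_0^\theta-\langle s^N,\varphi\rangle-2\Delta(\theta).
\]
Apart from the penalty $2\Delta$, this is the amount by which the realized stopping times beat the optimal value of the problem $\theta$. By \eqref{eq:snell},
\begin{equation}\label{eq:Dlip}
|D(\theta)-D(\theta')|\le3\,\mathsf d(\theta,\theta').
\end{equation}

\begin{lemma}[Duality]\label{lem:dual}
For every realization, $V-\mathcal C^N\le\sup_{\theta\in\Theta}D(\theta)+36\tn Z$.
\end{lemma}

\begin{proof}
Fix the realization, and hence the matrices $P_n$. For a sequence $s=(s_n)_{n=0}^T$ of measures, define
\[
b_0(s)=\mu_0,\qquad b_{n+1}(s)=(b_n(s)-s_n)P_n,\qquad z_n(s)=\Big(b_n(s),\sum_{k<n}s_k\Big).
\]
The set $\cK=\{s:0\le s_n\le b_n(s)\text{ for all }n,\ s_T=b_T(s)\}$ is compact and convex. It consists of the laws of $(\tau,X_\tau)$ under randomized stopping of the chain with transitions $P_n$. Put $z=z(s^N)$ and $m_n=\operatorname{pr}(z_n)$. Then
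\begin{equation}\label{eq:mz}
\nu_n^N-z_n=(Z_n,0),\qquad\|m_n-\nu_n^N\|\le2\|Z_n\|.
\end{equation}

\emph{Step 1: from $\cK$ to the mean-field problem.}
Let $s\in\cK$. Choose $p\in\Pi_0$ with $s_n(x)=b_n(s)(x)\,p_n(x)$. Let $a_n^p$ and $s_n^p$ be the active and stopping masses of $p$ in the mean-field model, and set
\[
e_n=\|a_n^p-b_n(s)\|+\sum_{k<n}\|s_k^p-s_k\|.
\]
Then $e_0=0$, $\|\nu_n^p-z_n(s)\|\le e_n$ and $\sum_n\|s_n^p-s_n\|=e_T$. Splitting $a_n^p-b_n(s)$ in the proportions $p_n$ and $1-p_n$ preserves its total norm. Hence
\begin{equation}\label{eq:gron}
e_{n+1}\le e_n+\lambda_n\|\nu_n^p-\nu_n^N\|\le(1+\lambda_n)e_n+\lambda_n\|z_n(s)-\nu_n^N\|.
\end{equation}
Multiplying by $\gamma_{n+1}$ and summing gives $\max_ne_n\le\sum_nw_n\|z_n(s)-\nu_n^N\|$. Since $s$ has total mass one,
\[
V\le J(p)\le\sum_ns_n\Phi_n(\nu_n^N)+e_T+\max_n\|\nu_n^p-\nu_n^N\|\le\sum_ns_n\Phi_n(\nu_n^N)+2\tn{z(s)-\nu^N}.
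\]
Together with \eqref{eq:mz}, this yields $V-\mathcal C^N\le E+6\tn Z$, where
\[
E=\min_{s\in\cK}\Big\{\sum_n(s_n-s_n^N)\Phi_n(m_n)+2\tn{z(s)-z}\Big\}.
\]

\emph{Step 2: the minimax theorem.}
We have $2\tn y=\max_g\langle y,g\rangle$, where $g$ ranges over the sequences of functions on $\cS$ with $\|g_n\|_\infty\le2(\pi_n+w_n)$ for some probability vector $\pi$. This set is compact and convex, and $z(s)$ is affine in $s$. The minimax theorem therefore provides such $g$ and $\pi$ with
\[
E=\min_{s\in\cK}\Big\{\sum_n(s_n-s_n^N)\Phi_n(m_n)+\langle z(s)-z,g\rangle\Big\}.
\]
Write $g_n^1$ and $g_n^0$ for the active and stopped parts of $g_n$, and let
\[
G_n=\sum_{k>n}P_n\cdots P_{k-1}g_k^1,\qquad H_n=\sum_{k>n}g_k^0,\qquad\sigma_n=\|s_n^N\|+\pi_n.
\]
Solving the recursion for $b_n(s)$ gives $\langle z(s)-z,g\rangle=\langle s-s^N,H-G\rangle$.

We check that $\theta=(z,G,H,\sigma)$ belongs to $\Theta$. The recursion gives $\|b_n(s^N)\|\le2$. Also $G_T=H_T=0$, and $\|G_n\|_\infty,\|H_n\|_\infty\le2(1+\sum_{k>n}w_k)\le2\gamma_n$. This proves \eqref{eq:T1}. With $z_n=(b_n,S_n)$, conditions \eqref{eq:T2} and \eqref{eq:T3} follow from
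\begin{gather*}
z_{n+1}-(b_n\bar Q_n,S_n)=\big(b_n(P_n-\bar Q_n)-s_n^NP_n,\ s_n^N\big),\\
G_n-\bar Q_nG_{n+1}=P_ng_{n+1}^1+(P_n-\bar Q_n)G_{n+1},\qquad H_n-H_{n+1}=g_{n+1}^0.
\end{gather*}

\emph{Step 3: the linear problem.}
With $\varphi$ attached to this $\theta$, we have $E=\min_{s\in\cK}\langle s,\varphi\rangle-\langle s^N,\varphi\rangle$. The minimum is a classical stopping problem, with value $\mu_0u_0[\nu^N,\varphi]$. By \eqref{eq:snell}, this is at most $\mu_0u_0^\theta+\Delta(\theta)$. Thus $E\le D(\theta)+3\Delta(\theta)$. Finally, $\Delta(\theta)\le10\tn Z$ by \eqref{eq:mz}.
\end{proof}

\subsection{Entropy of the family of stopping problems}

For $j\ge0$, let
\[
\eps_j=\Gamma2^{-j},\qquad\ell_j=C_1\big(d(j+1)^22^j+\lfloor2/\eps_j\rfloor\log(T+1)\big),
\]
where $C_1\ge1$ is a sufficiently large universal constant. The horizon appears only at scales $\eps_j\le2$. This is why $\sqrt{\log(T+1)}$ is not multiplied by $\Gamma$ in the final bound.

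\begin{lemma}[Entropy]\label{lem:ent}
The set $\Theta$ can be partitioned into at most $e^{\ell_j}$ cells of $\mathsf d$-diameter at most $324\,\eps_j$.
\end{lemma}

\begin{proof}
Write $\eps=\eps_j$ and $\eps'=\eps/(j+1)$. We assign a code to each $\theta$.

\emph{The code.} Mark the date $n$ if
\[
\Big\lfloor\sum_{i\le n}w_i/\eps'\Big\rfloor>\Big\lfloor\sum_{i<n}w_i/\eps'\Big\rfloor
\quad\text{or}\quad
\Big\lfloor\sum_{i\le n}\sigma_i/\eps\Big\rfloor>\Big\lfloor\sum_{i<n}\sigma_i/\eps\Big\rfloor.
\]
The first rule marks at most $(j+1)2^j$ dates, which do not depend on $\theta$. The second marks at most $\lfloor2/\eps\rfloor\le2^{j+1}$ dates. Divide $\{0,\dots,T\}$ into blocks: each marked date is a block, and so is each maximal run of unmarked dates. There are at most $7(j+1)2^j$ blocks. The total weights of a run $B$ satisfy $w(B)\le\eps'$ and $\sigma(B)\le\eps$.

The code records the marked set. For each block $[k,l]$, it also records a point within $2^{-j}$ of $z_k$ and a point within $\eps$ of $(G_l,H_l)$, both taken from fixed nets. A ball of radius $R$ in a normed space of dimension $2d$ has an $r$-net of size at most $(1+2R/r)^{2d}$. By \eqref{eq:T1}, the number of codes is at most
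\[
(T+2)^{\lfloor2/\eps\rfloor}\,(7\cdot2^j)^{28d(j+1)2^j}\le e^{\ell_j}.
\]

\emph{The diameter.} Let $\theta,\theta'$ have the same code. At a marked date, $\|z_n-z_n'\|\le2^{1-j}$. If $n$ lies in a run $B=[k,l]$, then
\[
\sum_{k\le i<n}\lambda_i=\sum_{k\le i<n}w_i/\gamma_{i+1}\le\eps'/\gamma_n.
\]
The linear map $(b,S)\mapsto(b\bar Q_i,S)$ does not increase the norm. Iterating \eqref{eq:T2} from $k$, and using also $\|z_n-z_n'\|\le6$, gives
\[
\|z_n-z_n'\|\le2^{1-j}+2\big(\sigma(B)+\sigma'(B)\big)+8\min\{1,\eps'/\gamma_n\}.
\]
In particular, $\max_n\|z_n-z_n'\|\le14\eps$. For the weighted sum, note that
\[
\sum_nw_n\min\{1,\eps'/\gamma_n\}\le\int_0^\Gamma\min\{1,\eps'/x\}\,dx=\eps'\big(1+\log((j+1)2^j)\big)\le2\eps.
\]
Since $w(B)\le\eps'$ for each run and $\sum_n(\sigma_n+\sigma_n')\le4$, it follows that
\[
\sum_nw_n\|z_n-z_n'\|\le2\eps+8\eps'+16\eps\le26\eps.
\]
Iterating \eqref{eq:T3} backward from the end of each block gives
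\[
\|G-G'\|_\infty,\ \|H-H'\|_\infty\le2\eps+2(2\eps+6\eps')\le18\eps.
\]
As $\operatorname{pr}$ is $2$-Lipschitz, $\mathsf d(\theta,\theta')\le(28+36+260)\eps$.
\end{proof}

\subsection{Chaining and end of the proof}

Lemma~\ref{lem:exp} controls the noise only up to the term $\cA$. For a Snell envelope, $\cA$ also measures the cost of continuing where it is optimal to stop. It therefore enters $D$ with a negative sign, which lets us absorb it.

\begin{lemma}[Uniform bound]\label{lem:chain}
$\EE\sup_{\theta\in\Theta}D(\theta)^+\le C\eta$.
\end{lemma}

\begin{proof}
\emph{Step 1: the offset.} For $u=u^\theta$, the definition of $\xi$ and the equality $s_T^N=a_T^N$ give
\[
\langle s^N,u\rangle=\mu_0u_0+\langle\xi,u\rangle+\sum_{n<T}(a_n^N-s_n^N)(P_nu_{n+1}-u_n).
\]
Since $u_n\le Q_n(m_n)u_{n+1}$, we have $P_nu_{n+1}-u_n\ge-5w_n\|m_n-\nu_n^N\|$. The last sum is thus at least $\cA(u)-2\Delta(\theta)$. Using $u\le\varphi$, we conclude that
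\begin{equation}\label{eq:offset}
D(\theta)+\cA(u^\theta)\le-\langle\xi,u^\theta\rangle.
\end{equation}

\emph{Step 2: the scales.} Put $\rho_j=972\,\eps_j$ and $t_j=\sqrt{\ell_j/N}$. Let $j_*$ be the first index with $\eps_{j_*}\le\eta$. Then $\eps_{j_*}>\eta/2$, so $2^{j_*}\le2\Gamma/\eta$. Using $\sqrt{d/N}\le\eta/\Gamma$, we find
\begin{align}
\sum_{j\le j_*}t_j&\le C\,2^{3j_*/4}\sqrt{\frac dN}+C\sqrt{\frac{\log(T+1)}{N\eta}}\le C\eta^{1/4}\le\frac18,\label{eq:s1}\\
\sum_{j\le j_*}\rho_jt_j&\le C\Gamma\sqrt{\frac dN}\sum_{j\ge0}(j+1)2^{-j/2}+C\sqrt{\frac{\log(T+1)}N}\sum_{j:\,\eps_j\le2}\sqrt{\eps_j}\le C\eta.\label{eq:s2}
\end{align}
The last inequality in \eqref{eq:s1} holds because $\eta$ is small.

Choose a deterministic representative of each cell in Lemma~\ref{lem:ent}. For $\theta\in\Theta$, let $\theta_j$ be its representative at level $j$. Put $u^{(j)}=u^{\theta_j}$ and $u^{(-1)}=0$. The difference $u^{(j)}-u^{(j-1)}$ ranges over a deterministic set $\mathcal U_j$ with at most $e^{2\ell_j}$ elements. Each element has norm at most $\rho_j$, by \eqref{eq:snell} for $j\ge1$ and by $\|u^{(0)}\|_\infty\le5\Gamma$ for $j=0$. Let
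\[
W_j=\max_{h\in\mathcal U_j}\big(-\langle\xi,h\rangle-2t_j\cA(h)\big)^+.
\]
Lemma~\ref{lem:exp} gives $\EE e^{Nt_jW_j/\rho_j}\le1+e^{3\ell_j}\le e^{4\ell_j}$. Hence $\EE W_j\le4\rho_jt_j$.

\emph{Step 3: absorption.} Fix a realization and a $\theta$ with $D(\theta)\ge0$. Let
\[
M=\max_{-1\le j\le j_*}\big(-\langle\xi,u^{(j)}\rangle\big)\ge0.
\]
By \eqref{eq:Dlip}, $D(\theta_j)\ge-\rho_j$. Then \eqref{eq:offset} gives $\cA(u^{(j)})\le M+\rho_j$, and so $\cA(u^{(j)}-u^{(j-1)})\le2M+3\rho_j$. Telescoping yields
\[
M\le\sum_{j=0}^{j_*}\big(W_j+2t_j(2M+3\rho_j)\big).
\]
By \eqref{eq:s1}, the coefficient of $M$ on the right is at most $1/2$. One more use of \eqref{eq:Dlip} and \eqref{eq:offset} gives
\[
D(\theta)\le\rho_{j_*}+M\le\rho_{j_*}+2\sum_{j\le j_*}W_j+12\sum_{j\le j_*}\rho_jt_j.
\]
The right-hand side does not depend on $\theta$. By \eqref{eq:s2}, its expectation is at most $C\eta$.
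\end{proof}

Lemmas~\ref{lem:Z}, \ref{lem:dual} and \ref{lem:chain} show that $V-\EE\,\mathcal C^N\le C\eta$ for every strategy. This proves \eqref{eq:goal}, and with it Theorem~\ref{thm:main}(i). \qed

\section{Proof of Theorem~\ref{thm:main}(ii)}

It suffices to obtain each of the two terms of $\eta_L$, capped at $1$, in a separate model.

\subsection{Example 1: Waiting for a fluctuation}

Suppose that a mean-field policy stops a total mass $q$ at the states $\pm$. The active mass is always equally divided between the two signs, so $|\mu_n(+)-\mu_n(-)|\le q$ at all times. The cost is at least $q+(1-q)/4\ge1/4$. The policy $p^*\in\Pi_0$ that stops nobody before $T$ has $J(p^*)=J^N(p^*)=1/4$, and is therefore optimal.

Let $\ell=\min\{\lceil N/4\rceil,\,1+\lfloor\log_{11}T\rfloor\}$ and $t=\sqrt{\ell/(32N)}$. Consider the strategy that stops all agents at $o$ at the first $n<T$ with $\mu_n^N(+)-\mu_n^N(-)\ge t$. All remaining agents stop at $T$. Let $M$ be the number of agents who start at $\pm$. The event $N/4\le M\le3N/4$ has probability at least $c$, uniformly in $N\ge2$. Condition on such a value of $M$.

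By the Paley--Zygmund inequality and symmetry, a sum of $n$ independent signs is at least $\sqrt n/2$ with probability at least $3/32>1/11$. Split the $M$ agents into $\ell$ groups, each of size at least $M/(2\ell)$. At any date $n<T$, their total sign is then at least $\sqrt{M\ell/8}\ge Nt$ with probability at least $11^{-\ell}\ge1/(11T)$. The $T$ dates are conditionally independent, so the threshold is reached with probability at least $1-e^{-1/11}$.

The strategy never costs more than $p^*$, and on this event it saves at least $t/8$. Therefore
\[
\Gap(p^*)\ge ct\ge c\min\big\{1,\sqrt{\log(T+1)/N}\big\}.
\]

\subsection{Example 2: Amplification}

Take $k=\min\{N,\lfloor(d-1)/2\rfloor\}\ge2$. The function $\psi$ is a maximum of functions of the form $\text{constant}-\nu(A)$ with $A\subset\cS$, so it is $\frac12$-Lipschitz on $\cP(\cS)$. The same holds for the cost on $\cI'$. Thus Assumption~\ref{ass} holds and $p^*\in\Pi_L$. Along the mean-field flow $\psi=0$, so $J(p^*)=0$ and $p^*$ is optimal. Stopping everyone immediately shows that $V^N\le\beta$. It is therefore enough to bound $J^N(p^*)$ from below independently of $\beta$.

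\emph{Initial error.} Put $\psi_n=\psi(\nu_n^N)$ and $\bar\psi=\EE\psi_0$. Here $\psi_0$ is the total variation distance between $\mu_0^N$ and the uniform law. Each initial count is binomial, with variance $v\ge N/(2k)\ge1/2$ and fourth central moment at most $3v^2+v\le5v^2$. By H\"older's inequality, its mean absolute deviation is at least $\sqrt{v/5}$. Also $\EE\psi_0^2\le k/(4N)$. Hence
\[
\bar\psi\ge\tfrac17\sqrt{k/N},\qquad\EE[\psi_0(\psi_0+1/N)]\le k/N.
\]

\emph{Growth.} Call an agent removed if it has already stopped or is at $\dagger$. Let $y_n$ be the removed fraction at time $n$, and let $U_n=y_n+\psi_0$. The masses $\nu_n^N(x,1)+\nu_n^N(x',1)$ can only decrease, so
\[
\max\{y_n,\psi_0\}\le\psi_n\le U_n.
\]
Put $\kappa_n=\lambda_n+L$ and $\Lambda_n=\prod_{i<n}(1+\kappa_i)$. At step $n$, the remaining agents are removed independently, with a probability between $\kappa_n\psi_n-\kappa_n^2\psi_n^2$ and $\kappa_n\psi_n$. The increment of $U_n$ has conditional mean at most $\kappa_nU_n$ and conditional variance at most $\kappa_nU_n/N$. Induction gives
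\[
\EE U_n\le\Lambda_n\bar\psi,\qquad\EE[U_n(U_n+1/N)]\le\Lambda_n^2k/N.
\]
The first bound implies $\EE[\psi_n-y_n]\ge\bar\psi(2-\Lambda_n)^+$. The lower bound on the removal probability gives
\[
\EE y_{n+1}\ge\EE y_n+\kappa_n\EE\psi_n-\kappa_n(1+\kappa_n)\EE U_n^2.
\]
Divide by $\Lambda_{n+1}$ and sum over $n$. Since $\kappa_n/\Lambda_{n+1}=\int_{\Lambda_n}^{\Lambda_{n+1}}x^{-2}dx$ and $\sum_n\kappa_n\Lambda_n\le\Gamma_L$,
\[
\frac{\EE y_T}{\Gamma_L}\ge\bar\psi\int_1^{\Gamma_L}\frac{(2-x)^+}{x^2}\,dx-\Gamma_L\frac kN.
\]
Let $r=\Gamma_L\sqrt{k/N}$. If $\Gamma_L\ge2$, the integral equals $1-\log2>0.3$, so $\EE\psi_T\ge r/24-r^2$. If $\Gamma_L<2$, the same inequality follows from $\EE\psi_T\ge\bar\psi$. Agents who are never removed pay $\psi_T$. Therefore
\[
J^N(p^*)\ge\EE[(1-y_T)\psi_T]\ge r/24-2r^2,
\]
which is at least $r/48$ when $r\le1/96$.

\emph{Choice of parameters.} We may build the model and the policy with $(t\lambda_n,tL)$ in place of $(\lambda_n,L)$, for any $t\in[0,1]$. If $\sqrt{k/N}>1/96$, take $t=0$, which gives $J^N(p^*)=\bar\psi\ge c$. Otherwise $k\ge d/3$, and by continuity we can choose $t$ so that the resulting $r$ equals $\min\{1/96,\Gamma_L\sqrt{k/N}\}$. In both cases, a small enough $\beta$ gives $\Gap(p^*)\ge c\min\{1,\Gamma_L\sqrt{d/N}\}$. \qed

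\section{Proof of Theorem~\ref{thm:dp}}\label{app:dp}

\subsection{Upper bound}

Run the same policy in $\Pi_0$ from two distributions $\nu=(a_n,S)$ and $\nu'=(a_n',S')$ at time $n$. As in \eqref{eq:gron}, the quantity
\[
e_k=\|a_k-a_k'\|+\|S-S'\|+\sum_{n\le i<k}\|s_i-s_i'\|
\]
satisfies $e_{k+1}\le(1+\lambda_k)e_k$. The two costs differ by at most $2\max_ke_k$. Thus $V_n$ is $2\gamma_n$-Lipschitz.

Under $h^*$, condition on the extended states up to time $n$. The next extended states are independent, and $\nu_{n+1}^N$ has mean $\hat\nu_{n+1}=\bar F_n(\nu_n^N,h_n^*(\cdot,\nu_n^N))$. By \eqref{eq:dpp}, the expected cost paid at time $n<T$ is $V_n(\nu_n^N)-V_{n+1}(\hat\nu_{n+1})$. With $\hat\nu_0=(\mu_0,0)$, summation gives
\[
J^N(h^*)-V=\sum_{n=0}^T\EE\big[V_n(\nu_n^N)-V_n(\hat\nu_n)\big]\le2\sqrt{2d/N}\sum_{n=0}^T\gamma_n.
\]
Add \eqref{eq:goal}, and note that $\sum_n\gamma_n\ge\Gamma_0+T$ implies $\eta_0\le\sqrt{d/N}\sum_n\gamma_n$. This proves (i).

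\subsection{Example 3: Repeated postponement}

The function $\chi$ is $1$-Lipschitz with values in $[0,1]$, so Assumption~\ref{ass} holds with $\lambda_n=0$. Again $V^N\le\beta$, and it is enough to bound $J^N(h^*)$ from below independently of $\beta$.

\emph{Step 1: every Bellman feedback waits.} At time $0$, continuing and then stopping everyone at time $1$ has mean-field cost zero. Stopping any mass at $o$ has positive cost, so no agent stops at time $0$.

Now let $1\le n<T$. Suppose that no agent has stopped in $\cI$ and that $\chi(\mu_n^N)>\delta$. Let $m$ be the mass in $\cI$. The active mass at $\dagger$ pays $1$ under any policy and can be ignored. A mean-field plan that now stops mass $s$ in $\cI$ costs at least $s\chi(\mu_n^N)+(m-s)\delta$. Waiting one step and then stopping everyone costs exactly $m\delta$. Every minimizer in \eqref{eq:dpp} therefore vanishes on the occupied states of $\cI$.

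Couple the system with one in which nobody stops before $T$. The positions in the two systems agree up to and including the first date $n\ge1$ with $\chi(\mu_n^N)\le\delta$. From now on, $\mu_n^N$ refers to the system without stopping, and $y_n=\mu_n^N(\dagger)$.

\emph{Step 2: small imbalances are rare.} Write $\rho=\sqrt{k/N}$, $j=\lfloor k/2\rfloor$ and $\delta=\epsilon\rho$. Assume $k\ge6$, $\epsilon\ge\rho$ and $\delta\le1/16$. We claim that, conditionally on all the arrival times at $\dagger$,
\begin{equation}\label{eq:ball}
\PP\big(\chi(\mu_n^N)\le\delta\big)\le(C_2\epsilon)^j\qquad\text{whenever }n\ge1\text{ and }y_n\le1/2,
\end{equation}
for a universal $C_2\ge1$.

Under this conditioning, the $M\ge N/2$ agents in $\cI$ are independent and uniform. If $\chi\le\delta$, at least $j$ of the $k$ counts are within $r=4N\delta/k$ of $M/k$. There are at most $2^k\le8^j$ choices of $j$ states. Fix one and reveal its counts in order. As long as the previous counts are within $r$ of $M/k$, at least $M/2-2N\delta\ge N/8$ agents remain. The next count is then binomial with variance at least $N/(16k)$. The atoms of a binomial law of variance $v$ are at most $C/\sqrt v$. So this count is within $r$ of $M/k$ with probability at most
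\[
C\rho(2r+1)=C(8\epsilon+\rho)\le9C\epsilon.
\]
Multiplying these bounds proves \eqref{eq:ball}.

\emph{Step 3: choice of parameters.} Let $c_2=1/(4C_2^3)$ and $N_0=\lceil6/c_2^2\rceil$. For $N\ge N_0$, set
\[
k=\min\{d-2,\lfloor c_2^2N\rfloor\},\qquad\epsilon=\max\{c_2T^{-1/j},\rho\},\qquad T'=\min\{T,\lfloor1/(8\delta)\rfloor\}.
\]
Then $k\ge6$, $\rho\le\epsilon\le c_2$ and $\delta\le1/16$. We have $T'(C_2\epsilon)^j\le1/4$. Indeed, if $\epsilon=c_2T^{-1/j}$, this quantity is at most $(C_2c_2)^j$. If $\epsilon=\rho$, it is at most $\rho^{-2}(C_2\rho)^3\le C_2^3c_2$.

Let $\mathcal E$ be the event that $\chi(\mu_n^N)>\delta$ for all $1\le n\le T'$. By \eqref{eq:ball}, its conditional probability is at least $3/4$ whenever $y_{T'}\le1/2$.

If $T=1$, then $y_1=0$ and $J^N(h^*)\ge3\delta/4$. If $T\ge2$, then $T'\ge2$, and $Ny_{T'}$ is binomial with parameter
\[
q=1-(1-\delta)^{T'-1}\in[\delta T'/4,\,1/8].
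\]
On $\mathcal E$, the realized cost of $h^*$ is at least $y_{T'}$. Hence
\[
J^N(h^*)\ge\tfrac34\EE\big[y_{T'}\mathbf 1_{y_{T'}\le1/2}\big]\ge\tfrac34\big(\EE y_{T'}-2\EE y_{T'}^2\big)\ge\tfrac34q\big(1-2q-2/N\big)\ge\tfrac38q.
\]
In both cases,
\[
J^N(h^*)\ge c\,\delta T'\ge c\min\{1,T^{1-1/j}\rho\}.
\]
If $k=d-2$, then $j\ge d/3$ and $k\ge3d/4$, which gives the stated bound. Otherwise $\rho\ge c_2/2$, and the right-hand side is at least a universal constant. Taking $\beta$ small enough proves (ii). \qed

\end{document}
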